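# On Necessary and Sufficient Conditions for Monotonicity of the Optimal Transmission Policy in Cross-layer Adaptive $m$-QAM

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers a finite queue served by adaptive $m$-quadrature amplitude modulation ($m$-QAM) over a Markov fading channel. We ask when the optimal rate is nondecreasing in both queue and channel states. Ding, Sadeghi and Kennedy proved this for stochastically monotone channels when the weight of the overflow cost is small. We remove the restriction on the weight and determine which channels permit its removal. The argument has two steps. Firstly, we write dynamic programming as a recursion on marginal costs and derive sufficient conditions from its invariant cones. Secondly, we construct arrival distributions which show that these conditions are necessary. For a class of channels that includes slow fading, the optimal $m$-QAM policy is monotonic for all system parameters if and only if the expected ratio of the current signal-to-noise ratio (SNR) to the next one is nondecreasing in the channel state. For general stochastically monotone $K$-state channels and convex power curves, we give an exact test with $O(K^2)$ operations. We also obtain a sharp bounded marginal effect in the channel state. Finally, under Gauss–Markov Rayleigh fading, monotonicity holds for all system parameters if and only if there are at least two receive branches.

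**Index Terms**—cross-layer adaptive modulation, dynamic programming, finite-state Markov channel, Markov decision process, monotonic policy, receive diversity.

## I. Introduction

In a cross-layer adaptive $m$-QAM system, randomly arriving packets wait in a finite queue before they are sent over a fading channel. A scheduler observes the queue occupancy and the channel state and selects a constellation. A large constellation protects the queue from overflow, but it needs more power, especially at low SNR. One therefore expects the optimal rate to grow with both the occupancy and the SNR. When it does, the policy is described by ordered thresholds, which simplifies computing and learning it.

This system is commonly modeled as a Markov decision process (MDP) [1]–[3], and monotonicity in the queue state is well understood [1], [3]. Monotonicity in the channel state is known in related models with i.i.d. fading, e.g., [4]. However, a correlated channel state also carries information about future costs. Hoang and Motani [2] found that the optimal rate can then rise as the channel approaches outage. Borkar *et al.* [5], referring to [3], point to the difficulty caused by Markov fading and derive their policy structure with the channel state held fixed.

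On the other hand, a similar question arises in inventory control with a Markov price per unit. There, Yang and Xia [6] and Secomandi [7] obtain monotonic stock levels from sufficient conditions of mean-reversion type, and Berling and Martínez-de-Albéniz [8] exhibit non-monotonic ones. Our condition for slow fading can be viewed as a multiplicative counterpart of mean reversion that is suited to convex costs.

The closest work is that of Ding, Sadeghi and Kennedy [1]. They prove that the optimal rate increases by zero or one between adjacent queue states [1, Theorem III.7]. They also prove monotonicity in both states if the channel is stochastically monotone and the overflow weight $w$ is below a bound [1, Theorem III.10]. As we show in Section III-C, this bound is so small that the scheduler transmits only in the best channel state.

Our work goes beyond that theorem in three respects. Firstly, our conditions involve only the channel and give monotonicity for every $w$. Secondly, they are necessary as well as sufficient. Thirdly, we bound the increment of the policy in the channel state as well as in the queue state. We know of no earlier exact characterization for correlated fading.

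### A. Main Results

Let $\Gamma_h$ be the SNR assigned to channel state $h$, and let $P$ be the channel transition matrix. Define

$$
\rho_h=\sum_jP_{hj}\frac{\Gamma_h}{\Gamma_j}. \tag{1}
$$

This is the expected factor by which the power needed for a given rate changes in one step. We prove the following.

- For every stochastically monotone channel, $K-1$ explicit inequalities are necessary and sufficient for monotonicity under all system parameters and convex power curves (Theorem III.7).
- For slow fading and for totally positive channels, the exact condition is $\rho_1\le\dots\le\rho_K$. It is necessary already for the $m$-QAM power curve, at every fixed discount factor (Theorem III.8 and Corollary III.9).
- On a stochastically monotone channel, the optimal $m$-QAM rate increases by at most $\lceil\log_2(\Gamma_{h'}/\Gamma_h)\rceil$ from state $h$ to state $h'>h$. This bound is attained (Theorem III.11).
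- We find the largest bound on $w$ that guarantees monotonicity for all stochastically monotone transition matrices. This result contains [1, Theorem III.10] (Theorem III.12).
- Under Gauss–Markov Rayleigh fading with $n$-branch maximal-ratio combining, monotonicity holds for all system parameters if and only if $n\ge2$ (Theorem IV.1).

### B. Paper Organization

Section II describes the model. Section III derives the results for finite-state channels and gives examples. Section IV treats Gauss–Markov fading. The longer proofs are in the appendices.

## II. System and MDP Formulation

We use the model of [1], [2], and also allow a general convex power curve.

### A. Assumptions

**Assumption II.1.** The queue holds at most $L$ packets. The numbers of packets arriving in successive decision epochs are i.i.d. copies of a random variable $f\in\{0,\dots,L\}$.

**Assumption II.2.** The channel is a Markov chain on $\{1,\dots,K\}$, $K\ge2$, with transition matrix $P$. It is independent of the arrivals. Its SNR levels satisfy $0<\Gamma_1<\dots<\Gamma_K$, and we write $r_j=\Gamma_{j+1}/\Gamma_j$.

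**Assumption II.3.** In each epoch the scheduler observes the occupancy $b$ and the channel state $h$. It selects a rate $a\in\{0,\dots,A\}$, where $1\le A\le L$. The arrivals come after the transmission.

### B. Markov Decision Process Modelling

The next occupancy is $\min\{[b-a]^++f,L\}$. The immediate cost is

$$
c(b,h,a)=w\,\mathbb E\big[[b-a]^++f-L\big]^++\frac{d_1+\dots+d_a}{\Gamma_h},
$$

where $w>0$ and $0<d_1\le\dots\le d_A$. We call $(d_a)$ a *convex power curve*. The *$m$-QAM curve* used in [1] is

$$
d_a=\kappa\,2^{a-1},\qquad \kappa=-\ln(5\bar P_e)/1.5,
$$

where $\bar P_e\in(0,0.2)$ is the bit error rate constraint. Multiplying $w$ and all the $d_a$ by one positive constant leaves the optimal actions unchanged.

### C. Objective and Dynamic Programming

The scheduler minimizes the expected discounted cost from every initial state, with discount factor $\beta\in(0,1)$. Let

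$$
W(y,h)=\mathbb E\Big[w[y+f-L]^++\beta\sum_jP_{hj}V(\min\{y+f,L\},j)\Big],
$$

$$
Q(b,h,a)=\frac{d_1+\dots+d_a}{\Gamma_h}+W([b-a]^+,h).
$$

The optimal cost $V$ is the unique solution of $V=\min_aQ$. Dynamic programming (DP) started from $V^{(0)}=0$ converges to it. A stationary policy is optimal if and only if it minimizes $Q$ in every state [9].

Let $\theta^*(b,h)$ be the smallest minimizer. A policy is *monotonic* if it is nondecreasing in both $b$ and $h$. A system has a *reversal* if, for some $b$ and $h<h'$, every optimal action at $(b,h)$ exceeds every optimal action at $(b,h')$. A system with a reversal has no monotonic optimal policy, however ties are broken.

## III. Monotonic Optimal Transmission Policy

We begin with the definitions and lemmas. Vectors are indexed by the channel state. Inequalities, minima, maxima and quotients of vectors are componentwise. Let $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_K)$ and

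$$
T_{hj}=\frac{\Gamma_hP_{hj}}{\Gamma_j},\qquad z_{hj}=T_{h+1,j}-T_{hj}\quad(h<K).
$$

Then $T\boldsymbol\Gamma=\boldsymbol\Gamma$ and $T\mathbf 1=\boldsymbol\rho$.

**Definition III.1 (Stochastic monotonicity).** The channel is *stochastically monotone* if $P$ maps nondecreasing vectors to nondecreasing vectors. This is the channel hypothesis of [1].

**Definition III.2 (Single crossing).** The channel is *single crossing* if there are no $h<K$ and $i<j$ with $z_{hi}>0>z_{hj}$.

**Definition III.3 (Margins).** For $h<K$, the *margin* $\sigma_h=S_{h1}$ is given by the backward recursion

$$
S_{hK}=z_{hK},\qquad S_{hj}=z_{hj}+\min\{S_{h,j+1},\,r_jS_{h,j+1}\}. \tag{2}
$$

Computing all margins takes $O(K^2)$ arithmetic operations. To interpret them, define the cones

$$
\mathcal I=\{\mathbf u\ge0:\mathbf u\text{ is nondecreasing}\},\qquad
\mathcal J=\{\mathbf u\ge0:\mathbf u/\boldsymbol\Gamma\text{ is nonincreasing}\}.
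$$

**Lemma III.4.** The margin $\sigma_h$ is the minimum of $(T\mathbf u)_{h+1}-(T\mathbf u)_h$ over $\mathbf u\in\mathcal I\cap\mathcal J$ with $u_1=1$. It is attained by a vector with $u_{j+1}/u_j\in\{1,r_j\}$ for all $j$.

*Proof:* The nonzero vectors of $\mathcal I\cap\mathcal J$ are the positive vectors with $1\le u_{j+1}/u_j\le r_j$ for all $j$. By backward induction, $S_{hj}$ is the minimum of $\sum_{i\ge j}z_{hi}u_i$ under these constraints and $u_j=1$. Indeed, given $u_{j+1}=t\in[1,r_j]$, the minimum is $z_{hj}+tS_{h,j+1}$, which is smallest at an endpoint. ∎

For $1\le b,y\le L$, define the SNR-weighted marginal cost vectors $\mathbf v_b$ and $\boldsymbol\mu_y$ by

$$
v_b(h)=\Gamma_h\big(V(b,h)-V(b-1,h)\big),\qquad
\mu_y(h)=\Gamma_h\big(W(y,h)-W(y-1,h)\big).
$$

The next lemma uses the classical fact that infimal convolution of convex sequences merges their increments, as in marginal allocation [10]. The weighting by $\Gamma_h$ makes the power increments independent of $h$.

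**Lemma III.5.** The following statements hold for every channel.

(a) We have $0\le\boldsymbol\mu_1\le\dots\le\boldsymbol\mu_L\le w\boldsymbol\Gamma$ and

$$
\boldsymbol\mu_y=w\Pr(f>L-y)\,\boldsymbol\Gamma+\beta\sum_{i=0}^{L-y}\Pr(f=i)\,T\mathbf v_{y+i}. \tag{3}
$$

(b) The number $v_b(h)$ is the $b$th smallest entry, counted with multiplicity, of the list

$$
d_1,\dots,d_A,\ \mu_1(h),\dots,\mu_L(h). \tag{4}
$$

(c) We have $\theta^*(b,h)\le\min\{A,b\}$. For $1\le a\le\min\{A,b\}$,

$$
\theta^*(b,h)\ge a\iff\mu_{b-a+1}(h)>d_a. \tag{5}
$$

(d) If $\mu_y(h)>d_a>\mu_y(h')$, where $h<h'$ and $y+a-1\le L$, the system has a reversal.

*Proof:* See Appendix A. ∎

Since $\boldsymbol\mu_y$ and $d_a$ are nondecreasing in their indices, (5) gives

$$
\theta^*(b,h)\le\theta^*(b+1,h)\le\theta^*(b,h)+1, \tag{6}
$$

which is [1, Theorem III.7].

### A. Nondecreasing Optimal Policy in Queue and Channel States

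Call a closed convex cone in $\mathbb R_+^K$ *admissible* if it contains $\mathbf 1$ and $\boldsymbol\Gamma$ and is closed under minima and maxima. Minima and maxima preserve every inequality $u_i\le c\,u_j$ with $c>0$. Hence $\mathcal I$, $\mathcal J$ and $\mathcal I\cap\mathcal J$ are admissible.

**Proposition III.6.** If $\mathcal C$ is admissible and $T\mathcal C\subseteq\mathcal C$, then $\boldsymbol\mu_y\in\mathcal C$ for all $y$. If also $\mathcal C\subseteq\mathcal I$, then $\theta^*$ is monotonic.

*Proof:* As shown in Appendix A, one DP iteration computes the $\boldsymbol\mu_y$ from the current $\mathbf v_b$ by (3), and then the new $\mathbf v_b$ from (4). Initially $\mathbf v_b=0\in\mathcal C$.

If all current $\mathbf v_b$ belong to $\mathcal C$, so do all $\boldsymbol\mu_y$, by (3). The $b$th smallest entry of a list is the minimum, over sublists of length $b$, of the maximum of the sublist. Thus each new $\mathbf v_b$ is built by minima and maxima from the vectors $d_a\mathbf 1$ and $\boldsymbol\mu_y$, and it belongs to $\mathcal C$. Since $\mathcal C$ is closed, the first claim holds in the limit. The second follows from (5) and (6). ∎

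**Theorem III.7.** Let the channel be stochastically monotone, and fix $\beta\in(0,1)$.

(a) If $\sigma_h\ge0$ for all $h<K$, then $\theta^*$ is monotonic for every $w$, $L$, $A$, arrival distribution and convex power curve.

(b) Otherwise, some choice of these parameters has a reversal. If every $r_j$ is an integer power of two, the power curve can be taken to be the $m$-QAM curve with any prescribed $\kappa$.

*Proof:* Since $(T\mathbf u)/\boldsymbol\Gamma=P(\mathbf u/\boldsymbol\Gamma)$, stochastic monotonicity gives $T\mathcal J\subseteq\mathcal J$. By Lemma III.4, nonnegative margins give $T(\mathcal I\cap\mathcal J)\subseteq\mathcal I$. Proposition III.6 with $\mathcal C=\mathcal I\cap\mathcal J$ proves (a). Part (b) is proved in Appendix B, where we construct a system in which one of the vectors $\mathbf v_b$ approximates the minimizer in Lemma III.4. ∎

For single-crossing channels, the test reduces to the vector $\boldsymbol\rho$, and the converse holds for $m$-QAM with arbitrary SNR levels. Put

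$$
R=\frac{\max_h\rho_h}{\min_h\rho_h},\qquad A_0=1+\lceil\log_2R\rceil+\lceil\log_2(R/\beta)\rceil.
$$

**Theorem III.8.** Let the channel be single crossing, and fix $\beta\in(0,1)$.

(a) If $\rho_1\le\dots\le\rho_K$, then $\theta^*$ is monotonic for every $w$, $L$, $A$, arrival distribution and convex power curve.

(b) Otherwise, take the $m$-QAM curve with any $\kappa$, and any $L>A\ge A_0$. For every sufficiently large $w$, some arrival distribution on at most three values produces a reversal.

*Proof:* We use the standard sign-change argument of total positivity [11]. Fix $h<K$. There is an index $i$ such that $z_{hj}\le0$ for $j<i$ and $z_{hj}\ge0$ for $j>i$. For $\mathbf u\in\mathcal I$,

$$
(T\mathbf u)_{h+1}-(T\mathbf u)_h=\sum_jz_{hj}(u_j-u_i)+u_i(\rho_{h+1}-\rho_h)\ge0 .
$$

Thus $T\mathcal I\subseteq\mathcal I$, and Proposition III.6 proves (a). Part (b) is proved in Appendix C. ∎

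Part (b) does not need large constellations when $\boldsymbol\rho$ is nearly constant. If $1<R\le2\beta$, then $A_0=3$.

The following corollaries cover common channel models. We say that the fading is *slow* if $P_{hj}=0$ for $|h-j|>1$ and $P_{hh}\ge1/2$ for all $h$. The matrix $P$ is *totally positive of order two* (TP2) if all its $2\times2$ minors are nonnegative.

**Corollary III.9.** Suppose that the fading is slow or that $P$ is TP2. Fix $\beta$ and $\kappa$. The $m$-QAM system has a monotonic optimal policy for every $w$, $L$, $A$ and arrival distribution if and only if $\boldsymbol\rho$ is nondecreasing.

*Proof:* It suffices to verify single crossing. The sign of $z_{hj}$ is that of $\Gamma_{h+1}P_{h+1,j}-\Gamma_hP_{hj}$. Under slow fading, this is nonpositive for $j<h$ and nonnegative for $j>h+1$. It is also nonnegative for $j=h+1$, because $P_{h+1,h+1}\ge1/2\ge P_{h,h+1}$.

In the TP2 case, $z_{hi}>0>z_{hj}$ with $i<j$ would imply $P_{h+1,i}P_{hj}>P_{hi}P_{h+1,j}$, which gives a negative minor. ∎

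**Corollary III.10.** If $K=2$, then $\theta^*$ is monotonic for every $P$ and all system parameters.

*Proof:* The cone $\{\mathbf u:0\le u_1\le u_2\le r_1^2u_1\}\subseteq\mathcal I$ is admissible. A nonnegative $\mathbf u$ belongs to it exactly when the larger entry of $\mathbf u/\boldsymbol\Gamma$ is at most $r_1$ times the smaller. Averaging by $P$ preserves this property, so Proposition III.6 applies. ∎

### B. Bounded Marginal Effect in Channel State

It is observed in [1] that the optimal rate can increase by more than one between adjacent channel states. We determine the largest possible increase.

**Theorem III.11.** Consider the $m$-QAM curve on a stochastically monotone channel. For $h<h'$, let $\nu=\lceil\log_2(\Gamma_{h'}/\Gamma_h)\rceil$. Then

$$
\theta^*(b,h')\le\theta^*(b,h)+\nu\qquad\text{for all }b.
$$

For every such channel and pair $h<h'$, equality is attained in some system.

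*Proof:* Proposition III.6 with $\mathcal C=\mathcal J$ gives $\mu_y(h')\le2^\nu\mu_y(h)$. There is nothing to prove if $\theta^*(b,h')\le\nu$. If $\theta^*(b,h')=a+\nu$ with $a\ge1$, then (5) gives

$$
2^\nu d_a=d_{a+\nu}<\mu_{b-a-\nu+1}(h')\le2^\nu\mu_{b-a+1}(h).
$$

Hence $\theta^*(b,h)\ge a$.

For equality, take $A\ge\nu$, $f\equiv L$ and $w=d_1/\Gamma_h$. Then $\boldsymbol\mu_y=w\boldsymbol\Gamma$ for all $y$. By (5), $\theta^*(L,h)=0$ and $\theta^*(L,h')=\nu$. ∎

In particular, suppose that the margins are nonnegative and all $r_j\le2$. Then the optimal $m$-QAM rate increases by zero or one at every step in either state variable.

### C. Exact Range of the Weight Factor

In our notation, the weight condition of [1, Theorem III.10] is

$$
w\le d_{a+1}\Big(\frac1{\Gamma_h}-\frac1{\Gamma_{h+1}}\Big)\qquad\text{for all }h<K,\ 0\le a<A. \tag{7}
$$

Taking $a=0$ and $h=K-1$ shows that (7) implies $w<d_1/\Gamma_{K-1}$. (The explicit bound in [1, Corollary III.11] corresponds to $a=1$ and omits the case $a=0$.) The next theorem therefore contains [1, Theorem III.10]. It also shows that, for $K\ge3$, a larger range of $w$ needs hypotheses beyond stochastic monotonicity.

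**Theorem III.12.** Fix the SNR levels, $L$, $A$ and the power curve.

(a) If $w\le d_1/\Gamma_{K-1}$, then $\theta^*(b,h)=0$ for all $h<K$. In particular, $\theta^*$ is monotonic for every $P$, $\beta$ and arrival distribution.

(b) If $w>d_1/\Gamma_{K-1}$, $K\ge3$ and $L\ge2$, there is a reversal for some $\beta$, some arrival distribution and some stochastically monotone $P$ with positive entries.

*Proof:* In (a), $\mu_y(h)\le w\Gamma_h\le d_1$ for $h<K$. Apply (5) and (6).

For (b), let $f\equiv1$. First take the stochastically monotone matrix with $P_{h1}=1$ for $h<K$ and $P_{KK}=1$. Lemma III.5 gives

$$
\boldsymbol\mu_L=w\boldsymbol\Gamma,\qquad\boldsymbol\mu_{L-1}=\beta T\mathbf v_L,\qquad
\min\{d_1\mathbf 1,\boldsymbol\mu_L\}\le\mathbf v_L\le\max\{d_1\mathbf 1,\boldsymbol\mu_{L-1}\}.
$$

In state $K$ we get $\mu_{L-1}(K)\le\beta\max\{d_1,\mu_{L-1}(K)\}$, so $\mu_{L-1}(K)<d_1$. In state $K-1$,

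$$
\mu_{L-1}(K-1)\ge\beta\min\{d_1\Gamma_{K-1}/\Gamma_1,\ w\Gamma_{K-1}\},
$$

which exceeds $d_1$ for $\beta$ close to one. Fix such a $\beta$.

Now mix $P$ with a small multiple of the uniform transition matrix. This preserves stochastic monotonicity. It also preserves both strict inequalities, since $V$ is continuous in $P$. Lemma III.5(d) gives a reversal. ∎

### D. Examples

Under slow fading, (1) becomes

$$
\rho_h=1+P_{h,h-1}(r_{h-1}-1)-P_{h,h+1}(1-1/r_h), \tag{8}
$$

where terms involving nonexistent states are zero.

*1) Levels equally spaced in decibels.* Let the fading be slow and all $r_j$ be equal. Suppose that the downward transition probability is nondecreasing in $h$ and the upward one is nonincreasing. By (8), $\boldsymbol\rho$ is nondecreasing. The policy $\theta^*$ is therefore monotonic at every weight.

*2) The eight-state Rayleigh model.* The experiments in [1] use an equiprobable partition at average SNR 0 dB. For $2\le h\le8$, the level-crossing construction [12] gives

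$$
\Gamma_h=\ln\frac8{9-h},\qquad P_{h,h-1}=P_{h-1,h}=\eta\,(9-h)\sqrt{\Gamma_h},
$$

where $\eta/\sqrt{2\pi}\in(0,0.01]$ is the normalized Doppler shift. Assign any level in $(0,\Gamma_2)$ to state 1. The fading is slow, and (8) gives $\rho_3\approx1+2.39\eta$ and $\rho_4\approx1+1.10\eta$. Hence reversals occur for suitable traffic, however small the Doppler shift is.

*3) The margins are needed in general.* Let

$$
\boldsymbol\Gamma=(1,2,16),\qquad P=\frac13\begin{pmatrix}1&2&0\\1&0&2\\1&0&2\end{pmatrix}.
$$

This channel is stochastically monotone, and $\boldsymbol\rho=(2/3,3/4,6)$ is increasing. However, $(z_{11},z_{12},z_{13})=(1/3,-1/3,1/12)$, so (2) gives $\sigma_1=-1/6$. By Theorem III.7(b), some $m$-QAM system on this channel has a reversal.

## IV. Gauss–Markov Fading with Receive Diversity

This section replaces the finite-state channel by unquantized Rayleigh fading on $n$ independent receive branches. The gains satisfy

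$$
\mathbf g^{(t+1)}=\alpha\,\mathbf g^{(t)}+\boldsymbol\zeta^{(t)},\qquad0<\alpha<1,
$$

where the $\boldsymbol\zeta^{(t)}$ are i.i.d. $\mathcal{CN}(0,I_n)$. With maximal-ratio combining, the channel state is the SNR $\gamma=\|\mathbf g\|^2\in(0,\infty)$. Any other SNR scale can be absorbed into the power curve.

Put $\lambda=\alpha^2$ and $\pi_i(s)=e^{-s}s^i/i!$. Let $X_j$ be a gamma variable with shape $j$ and unit scale. We use the Poisson mixture representation of the noncentral chi-square law: given $\gamma$, the next SNR $\gamma'$ is distributed as $X_{n+i}$ with probability $\pi_i(\lambda\gamma)$.

Action $0$ costs at most $wL$, so DP is still a contraction on bounded Borel functions. The proof of Lemma III.5 is pointwise in the channel state. It remains valid with $\Gamma_h$ replaced by $\gamma$ and

$$
(Tu)(\gamma)=\gamma\,\mathbb E\big[u(\gamma')/\gamma'\mid\gamma\big].
$$

**Theorem IV.1.** Fix $\alpha,\beta\in(0,1)$.

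(a) If $n\ge2$, then $\theta^*$ is nondecreasing in $(b,\gamma)$ for every $w$, $L$, $A$, arrival distribution and convex power curve.

(b) If $n=1$, then for every $\kappa$ some $m$-QAM system has a reversal between two open intervals of SNR values.

*Proof:* Let $n\ge2$, and let $u$ be nondecreasing with $0\le u(\gamma)\le w\gamma$. The numbers $\bar u_j=\mathbb E[u(X_j)]$ are nonnegative and nondecreasing in $j$. The gamma density gives $\mathbb E[u(X_j)/X_j]=\bar u_{j-1}/(j-1)$ for $j\ge2$. Using $s\pi_i(s)=(i+1)\pi_{i+1}(s)$, we obtain

$$
(Tu)(\gamma)=\gamma\sum_{i\ge0}\pi_i(\lambda\gamma)\frac{\bar u_{n+i-1}}{n+i-1}
=\frac1\lambda\sum_{i\ge1}\pi_i(\lambda\gamma)\,\frac{i}{n+i-2}\,\bar u_{n+i-2}.
$$

Since $n\ge2$, the coefficients of $\pi_i$ in the last sum are nondecreasing in $i$, including the coefficient zero at $i=0$. A Poisson variable increases stochastically with its mean, so $Tu$ is nondecreasing.

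The induction in Proposition III.6 now shows that every $\mu_y$ is nondecreasing in $\gamma$. Together with (5) and (6), this proves (a). Part (b) is proved in Appendix D. ∎

## V. Conclusion

We replaced the small-weight hypothesis of [1] by exact conditions on the channel. The margins decide monotonicity over all convex power curves on stochastically monotone channels. The vector $\boldsymbol\rho$ decides it for $m$-QAM on slow fading and TP2 channels. We also found the largest increase of the rate between channel states, and showed that two receive branches are necessary and sufficient under Gauss–Markov Rayleigh fading.

Two questions remain. Firstly, for the $m$-QAM curve alone, we have not shown that nonnegative margins are necessary on stochastically monotone channels that are neither single crossing nor spaced by powers of two. Secondly, a channel that fails our tests may still have a monotonic optimal policy for a particular weight and arrival distribution. It would be useful to describe those parameters.

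## Appendix A

We prove Lemma III.5. Define $W$, $Q$, $\mathbf v_b$ and $\boldsymbol\mu_y$ from a DP iterate, and suppose that

$$
0\le\mathbf v_1\le\dots\le\mathbf v_L\le w\boldsymbol\Gamma. \tag{9}
$$

This holds for $V^{(0)}=0$. Put $\boldsymbol\xi_b=\beta T\mathbf v_b$ for $1\le b\le L$ and $\boldsymbol\xi_b=w\boldsymbol\Gamma$ for $b>L$.

When $y+f\le L$, only the continuation cost contributes to $W(y,h)-W(y-1,h)$. When $y+f>L$, only the overflow cost contributes, and its contribution is $w$. Therefore $\boldsymbol\mu_y=\mathbb E[\boldsymbol\xi_{y+f}]$, which is (3). Since $T$ is nonnegative and $T\boldsymbol\Gamma=\boldsymbol\Gamma$, the sequence $\boldsymbol\xi_b$ is nondecreasing and lies between $0$ and $w\boldsymbol\Gamma$. The same is then true of $\boldsymbol\mu_y$.

An action $a>b$ is strictly worse than $a=b$. For $0\le a\le\min\{A,b\}$,

$$
\Gamma_h\big(Q(b,h,a)-W(0,h)\big)=\sum_{i=1}^ad_i+\sum_{y=1}^{b-a}\mu_y(h).
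$$

Both sequences on the right are sorted. The minimum over $a$ is therefore the sum of the $b$ smallest entries of (4). Taking differences in $b$ shows that the new $v_b(h)$ is the $b$th smallest entry. This is nonnegative, nondecreasing in $b$, and at most $\mu_b(h)\le w\Gamma_h$.

Thus (9) holds for all iterates and for their limit. Applying the same computation to the limit proves (a) and (b).

Finally, for $1\le a\le\min\{A,b\}$,

$$
\Gamma_h\big(Q(b,h,a)-Q(b,h,a-1)\big)=d_a-\mu_{b-a+1}(h),
$$

which is nondecreasing in $a$. The smallest minimizer is at least $a$ exactly when this difference is negative. If the difference is positive, every minimizer is less than $a$. This proves (c), and also (d) with $b=y+a-1$. ∎

## Appendix B

We prove Theorem III.7(b). Suppose that $\sigma_k<0$. Lemma III.4 gives $\mathbf x\in\mathcal I\cap\mathcal J$ with $x_1=1$, $x_{j+1}/x_j\in\{1,r_j\}$ and $(T\mathbf x)_k>(T\mathbf x)_{k+1}$. Choose $\tau$ with

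$$
(T\mathbf x)_k>\tau>(T\mathbf x)_{k+1}>0. \tag{10}
$$

*1) Writing $\mathbf x$ as an order statistic.* Choose numbers $1=\ell_1<\dots<\ell_N=x_K$ that include all entries of $\mathbf x$. The case $N=1$ is allowed. Put

$$
t_i=\min\{x_j/\Gamma_j:x_j\le\ell_i\},
$$

so that $t_1\ge\dots\ge t_N>0$. Fix $h$.

- If $x_h\le\ell_i$, then $t_i\Gamma_h\le x_h\le\ell_i$.
- If $x_h>\ell_i$, every $j$ in the definition of $t_i$ is less than $h$. Since $\mathbf x\in\mathcal J$, we get $\ell_i<x_h\le t_i\Gamma_h$.

Thus $x_h$ lies between the two members of each pair $(\ell_i,t_i\Gamma_h)$. It equals the larger member when $\ell_i=x_h$. Consequently,

$$
x_h\text{ is the }(N+1)\text{th smallest of }\ \ell_1,\dots,\ell_N,\ t_1\Gamma_h,\dots,t_N\Gamma_h. \tag{11}
$$

*2) Constructing the system.* Let $J\ge N+1$ be a large integer, and set

$$
\epsilon=2^{-J},\qquad w=\epsilon^{-2},\qquad F=2J+N+1,\qquad A=L=F+N+1.
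$$

Let the $2J+2N+2$ increments $d_1,\dots,d_A$ be

$$
2^{-2J},\,2^{-2J+1},\dots,2^{-1},\quad\ell_1,\dots,\ell_N,\quad2\ell_N,\,4\ell_N,\dots,2^{N+2}\ell_N .
$$

In particular, $d_{J+1}=\epsilon$. Put $s_1=0$ and $s_y=t_{N+2-y}$ for $2\le y\le N+1$. This sequence is nondecreasing. Define the arrivals by

$$
\Pr(f=F)=\frac{\epsilon}{\beta\tau},\qquad
\Pr(f=L+1-y)=(s_y-s_{y-1})\,\epsilon^2\quad(2\le y\le N+1),
$$

and put the remaining probability at $f=0$. This is a distribution for large $J$. The values in the second group are $F+1,\dots,L-1$. Hence

$$
w\Pr(f>L-y)=s_y\qquad(1\le y\le N+1).
$$

*3) Estimating the marginal costs.* All implied constants below are independent of $J$. Since $A=L$, Lemma III.5(b) gives $0\le v_b(h)\le d_b$. So $\mathbf v_b=O(1)$ uniformly in $b$, and $\mathbf v_y\le2^N\epsilon^2\mathbf 1$ for $y\le N+1$.

For such $y$, the terms of the sum in (3) with $i=0$ or $i>F$ contribute $O(\epsilon^2)$ in total. Therefore

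$$
\boldsymbol\mu_y=s_y\boldsymbol\Gamma+\frac\epsilon\tau\,T\mathbf v_{y+F}+O(\epsilon^2)\qquad(1\le y\le N+1). \tag{12}
$$

In particular, $\boldsymbol\mu_y=s_y\boldsymbol\Gamma+O(\epsilon)$. For $y>N+1$, an arrival of size $F$ overflows the queue, so $\boldsymbol\mu_y\ge\boldsymbol\Gamma/(\beta\tau\epsilon)$.

For large $J$, the list (4) thus consists of three groups.

- The $2J+1$ entries $d_1,\dots,d_{2J},\mu_1(h)$ are less than $1\le x_h$.
- The entries $d_a$ with $a>2J+N$ and $\mu_y(h)$ with $y>N+1$ exceed $x_K\ge x_h$.
- The other $2N$ entries agree with those in (11) up to $O(\epsilon)$.

An order statistic changes by at most the largest change in an entry. Since $F+1=(2J+1)+(N+1)$, it follows from (11) that $\mathbf v_{F+1}=\mathbf x+O(\epsilon)$. Substituting this into (12) with $y=1$ gives

$$
\boldsymbol\mu_1=\frac\epsilon\tau\,T\mathbf x+O(\epsilon^2).
$$

By (10), $\mu_1(k)>d_{J+1}>\mu_1(k+1)$ for large $J$. Lemma III.5(d) gives a reversal.

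*4) The $m$-QAM case.* If every $r_j$ is a power of two, so is every $x_h$. We may then choose $\ell_i=2^{i-1}$, which gives $d_a=\epsilon^22^{a-1}$ for all $a$. Multiplying all costs by $\kappa/\epsilon^2$ yields the prescribed $m$-QAM curve. ∎

## Appendix C

We prove Theorem III.8(b). Suppose that $\rho_k>\rho_{k+1}$. Put

$$
\bar\rho=\frac{\rho_k+\rho_{k+1}}2,\qquad a=1+\lceil\log_2R\rceil,\qquad\mathbf x=\frac{d_a}{\bar\rho}\,\boldsymbol\rho .
$$

Then $x_k>d_a>x_{k+1}$. By Lemma III.5(d), it suffices to choose arrivals for which $\boldsymbol\mu_1\to\mathbf x$ as $w\to\infty$.

By (1), $\rho_1\le1\le\rho_K$, so $1/R\le\bar\rho\le R$. The choice of $a$ and the assumption $A\ge A_0$ give $d_a\ge Rd_1$ and $d_A\ge Rd_a/\beta$. Hence

$$
d_1\mathbf 1\le\mathbf x\le d_A\mathbf 1,\qquad d_1\le\frac{d_a}{\beta\bar\rho}\le d_A .
$$

Choose $p\in[0,1]$ with $(1-p)d_1+pd_A=d_a/(\beta\bar\rho)$, and define

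$$
\Phi(\mathbf u)=\beta T\big((1-p)\min\{\mathbf u,d_1\mathbf 1\}+p\max\{\mathbf u,d_A\mathbf 1\}\big).
$$

Since $T\mathbf 1=\boldsymbol\rho$, we have $\Phi(\mathbf x)=\mathbf x$. In the norm $\|\mathbf u\|=\max_h|u_h|/\Gamma_h$, the matrix $T$ is nonexpansive. So $\Phi$ is a $\beta$-contraction.

Let $w$ be large enough that $q=d_A/(w\Gamma_1)<1$. Let $f$ take the values $0$, $A$ and $L-1$ with probabilities $(1-q)(1-p)$, $(1-q)p$ and $q$. If $A=L-1$, the last two probabilities are added.

For $y\ge2$, (3) gives $\boldsymbol\mu_y\ge qw\boldsymbol\Gamma\ge d_A\mathbf 1$. By Lemma III.5(b),

$$
\mathbf v_1=\min\{\boldsymbol\mu_1,d_1\mathbf 1\},\qquad\mathbf v_{A+1}=\max\{\boldsymbol\mu_1,d_A\mathbf 1\}.
$$

Since $f\le L-1$, equation (3) with $y=1$ becomes

$$
\boldsymbol\mu_1=(1-q)\Phi(\boldsymbol\mu_1)+q\beta T\mathbf v_L. \tag{13}
$$

We next bound $\mathbf v_L$ independently of $w$. Lemma III.5(b) gives $\mathbf v_L\le\max\{d_A\mathbf 1,\boldsymbol\mu_{L-A}\}$. Since $\Pr(f>A)\le q$, (3) gives $\|\boldsymbol\mu_{L-A}\|\le qw+\beta\|\mathbf v_L\|$. Also $\|d_A\mathbf 1\|=qw=d_A/\Gamma_1$. Therefore

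$$
\|\mathbf v_L\|\le\frac{d_A}{(1-\beta)\Gamma_1}.
$$

Subtracting $\mathbf x=\Phi(\mathbf x)$ from (13) now yields

$$
(1-\beta)\|\boldsymbol\mu_1-\mathbf x\|\le q\big(\|\mathbf v_L\|+\|\mathbf x\|\big).
$$

The right side tends to zero as $w\to\infty$. ∎

## Appendix D

We prove Theorem IV.1(b). For $n=1$, the conditional density of $\gamma'$ at $x$ is $\sum_i\pi_i(\lambda\gamma)\pi_i(x)$. It is at most one, and it tends to $e^{-\lambda\gamma}$ as $x\to0$.

For $s\ge1$, let $I_s(\gamma)=\mathbb E[\min\{1/\gamma',s\}\mid\gamma]$. The ranges $(0,1/s)$ and $(1,\infty)$ each contribute at most one to this expectation. Integrating $1/x$ against the density over $(1/s,1)$ then gives

$$
I_s(\gamma)\le2+\ln s,\qquad\lim_{s\to\infty}\frac{I_s(\gamma)}{\ln s}=e^{-\lambda\gamma}. \tag{14}
$$

By scaling the costs, we may assume that $\kappa=1$. Write $d=d_A=2^{A-1}$ and $B=3d/(1-\beta)$. Fix $A$ so large that

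$$
\frac{2(2+\ln B)}{\lambda d}<0.1. \tag{15}
$$

Take $L=A+1$ and let $w$ be large. Let $f=A$ with probability $p=3\lambda/(\beta\ln w)$, and $f=0$ otherwise. Put $M(\gamma)=\mu_1(\gamma)/\gamma$ and $\bar M=\sup_\gamma M(\gamma)\le w$. By (3),

$$
M(\gamma)=\beta(1-p)\,\mathbb E\Big[\frac{v_1(\gamma')}{\gamma'}\,\Big|\,\gamma\Big]+\beta p\,\mathbb E\Big[\frac{v_L(\gamma')}{\gamma'}\,\Big|\,\gamma\Big]. \tag{16}
$$

For $y\ge2$, we have $pwx\le\mu_y(x)\le wx$. Lemma III.5(b) gives $v_L\le\max\{d,\mu_1\}$ and $\min\{d,\mu_2\}\le v_L\le\mu_L$. Hence

$$
\frac{v_1(x)}x\le\min\Big\{\frac1x,\bar M\Big\},\qquad
\min\Big\{\frac dx,pw\Big\}\le\frac{v_L(x)}x\le\min\Big\{\frac dx,w\Big\}+\bar M. \tag{17}
$$

Combining (14), (16) and (17), we get

$$
(1-\beta)\bar M\le\beta pd\big(2+\ln(w/d)\big).
$$

The right side tends to $3\lambda d<3d$. So $\bar M\le B$ for large $w$.

The first term of (16) therefore lies between $0$ and $2+\ln B$. The second lies between $\beta pd\,I_{pw/d}(\gamma)$ and $\beta pd\,I_{w/d}(\gamma)+\beta pB$. By (14), both of these bounds tend to $3\lambda d\,e^{-\lambda\gamma}$.

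Evaluating at $\gamma=1/\lambda$ and $\gamma=2/\lambda$, and using (15), we obtain

$$
\liminf_{w\to\infty}\frac{\mu_1(1/\lambda)}d\ge\frac3e>1,\qquad
\limsup_{w\to\infty}\frac{\mu_1(2/\lambda)}d\le\frac6{e^2}+0.1<1.
$$

Thus $\mu_1(1/\lambda)>d_A>\mu_1(2/\lambda)$ for large $w$.

By (16), $M$ is a series in the $\pi_i(\lambda\gamma)$ with bounded coefficients, so it is continuous. The two strict inequalities therefore hold on open intervals around $1/\lambda$ and $2/\lambda$. Lemma III.5(d) gives a reversal at $b=A$ between these intervals. ∎
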